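# The Limits of Multiplier Bootstraps for Subgraph Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a multiplier bootstrap can estimate the law of a centered subgraph count. We fix a connected motif and a class of nondegenerate graphons, bounded above and away from zero, that contains a neighborhood of a block model. Let $\rho\to0$ be the sparsity level and let $\Delta$ be the order of the ratio of edge noise to vertex-level variance. When $\Delta=O(1)$, the best expected Kolmogorov error is $n^{-1/2}+\Delta$ up to logarithmic factors, and the linear bootstrap attains it. The lower bound allows arbitrary data-independent weights, with no moment or symmetry conditions. It also covers every scheme whose replicates are bounded-degree polynomials in the adjacency matrix with data-independent coefficients. Thus no such scheme is consistent over the class for trees when $\rho\asymp1/n$, or for triangles when $\rho\asymp n^{-2/3}$. For cycles and cliques, we find the optimal error of multiplier bootstraps, up to logarithms, whenever the expected count diverges. Finally, when $\Delta=O(1)$ and the standardization of Lin, Lunde and Sarkar is used, higher-order correctness requires $\rho\gtrsim n^{-3/4}(\log n)^{-1/2}$.

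## 1 Introduction

Subgraph counts are the basic summary statistics of a network, and their sampling distributions are commonly estimated by resampling. Lin, Lunde and Sarkar (2020a), henceforth LLS, introduced a family of multiplier bootstraps for this task. They proved their linear bootstrap consistent for acyclic motifs when $n\rho\to\infty$, and for $r$-cycles when $n^{r-1}\rho^r\to\infty$. They proved their more expensive quadratic bootstrap higher-order correct on denser graphs.

These procedures are a small part of what reweighting allows. One could put weights on edges or on whole subgraphs, make them dependent or heavy-tailed, or combine counts of several motifs. We ask whether any such choice can remove the sparsity conditions or reduce the error.

Our first contribution is a lower bound that covers all of these choices. Its size is governed by an explicit noise-to-signal ratio $\Delta$, and for trees and cycles the conditions of LLS say exactly that $\Delta\to0$. Suppose that $\Delta=O(1)$ and that the graphon ranges over a neighborhood of a positive, nondegenerate block model. Then every bootstrap of bounded degree has worst-case error at least of order $n^{-1/2}+\Delta$, up to logarithms. The linear bootstrap attains this rate.

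Our second contribution concerns sparser graphs. For cycles and cliques, consistency returns after a deterministic rescaling, and the rescaled linear bootstrap is optimal among multiplier bootstraps up to logarithms. For triangles with $\rho=n^{-\alpha}$, the optimal error is as follows, ignoring logarithms.

| $\alpha$ | $(0,\frac12]$ | $[\frac12,\frac23]$ | $[\frac23,\frac79]$ | $[\frac79,1)$ |
|---|---|---|---|---|
| error | $n^{-1/2}$ | $n^{3\alpha-2}$ | $n^{2-3\alpha}$ | $n^{-3(1-\alpha)/2}$ |

So $\alpha=2/3$ is the only exponent in $(0,1)$ at which all multiplier bootstraps fail.

Our third contribution treats the standardized criterion that LLS use for higher-order correctness. For $\Delta=O(1)$ the barrier there is $\Delta^2$, up to a logarithm and an additive $O(n^{-1/2})$ term. For trees, the quadratic bootstrap reaches it.

The main proof has two ingredients. First, we construct random graphs that are so regular that the unbiased variance estimator has negative mean, although their subgraph densities are at most of the usual order. A bootstrap variance is nonnegative on these graphs. If it is also a polynomial of bounded degree, it must therefore be biased under the model. Second, we show that an accurate bootstrap can be pruned until it has an accurate variance, even if its weights have no moments.

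Section 2 reviews related work. Section 3 describes the model and the procedures, and Section 4 states the results. All proofs are in the Supplementary Material.

## 2 Related work

Resampling methods for network moments include subsampling (Bhattacharyya and Bickel, 2015; Lunde and Sarkar, 2023; Qi et al., 2024) and the empirical graphon bootstrap (Green and Shalizi, 2022). Zhang and Xia (2022) prove Edgeworth expansions and higher-order accuracy of studentized resampling. Chatterjee, Dan and Bhattacharya (2024) develop multiplier bootstraps that handle degenerate graphons. These works analyze specific procedures.

The closest earlier impossibility result is due to McCullagh (2000). He showed that no member of a broad class of resampling schemes gives an exactly unbiased variance for the mean of a crossed array. Owen and Eckles (2012) computed how much product weights inflate each variance component. The analogous inflation for the jackknife goes back to Efron and Stein (1981). See Lin, Lunde and Sarkar (2020b) for networks and LeMinh (2026) for exchangeable arrays. The overcounting of noise by particular methods is therefore well known. To our knowledge, there has been no lower bound on the distributional error of arbitrary weights for subgraph counts, nor one for schemes that are nonlinear in the subgraph indicators.

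Menzel (2021) proves that no method estimates the law of a two-way clustered mean uniformly consistently once degenerate arrays are allowed. Our obstruction is different. Our graphons are nondegenerate, the count is asymptotically normal, and an analytic variance estimate works.

On the technical side, we use the linear independence of homomorphism densities (Erdős, Lovász and Spencer, 1979) and a form of global hypercontractivity (Keevash et al., 2024). Our normal approximation combines arguments of Chatterjee (2008) and Shao and Zhang (2019). We prove the versions that we need. The finite differences along random colorings are borrowed from low-degree testing (Alon et al., 2005).

## 3 Problem setup and notation

### 3.1 The sparse graphon model

Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]$. Given these variables, the edges are independent, with
$$A_{ij}=A_{ji}\sim\mathrm{Bernoulli}\{\rho\,w(X_i,X_j)\},\qquad \rho=\rho_n\to0 .$$
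We do not impose $\int w=1$, so $\rho$ fixes the edge density only up to a constant factor. A *block model* is a graphon that is constant on products of the cells of a finite partition.

### 3.2 Count functionals

Fix a connected graph $R$ with $r\ge2$ vertices and $s$ edges. For a set $S$ of $r$ vertices, let $H(A_S)$ indicate that $S$ induces a copy of $R$. We work with the raw count $T=\sum_SH(A_S)$, which is $\binom nr$ times the count functional of LLS. Let $T_i$ and $T_{ij}$ be the corresponding sums over sets containing $i$ and $\{i,j\}$. Write
$$V(w)=\operatorname{var}_w(T),\qquad \sigma^2(w)=n\operatorname{var}_w\{E_w(T\mid X_1)\}.$$

Let $e_k$ be the largest number of edges spanned by $k$ vertices of $R$. Define
$$d=n^{r-1}\rho^s,\qquad \Delta_k=n^{1-k}\rho^{-e_k},\qquad \Delta=\max_{2\le k\le r}\Delta_k .$$
The expected number of copies through a vertex has order $d$. If $n\rho\ge1$, then $\Delta=1/(n\rho)$ for trees, and $\Delta=\max\{1/(n\rho),1/(n^{r-1}\rho^r)\}$ for cycles. Finally, put
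$$h_w(x)=\sum_{a=1}^rE\Big\{\prod_{bc\in E(R)}w(X_b,X_c)\,\Big|\,X_a=x\Big\}.$$

**Assumption 1.** The class $\mathcal W$ of graphons does not depend on $n$, and there are positive constants $c_0,C_0,\eta$ such that:

(a) every $w\in\mathcal W$ satisfies $c_0\le w\le C_0$ and $\operatorname{var}\{h_w(X_1)\}\ge c_0$;

(b) for some block model $w_0$, the class contains every graphon with $\|w-w_0\|_\infty\le\eta$.

The class may be an arbitrarily small neighborhood of any positive, nondegenerate block model.

### 3.3 Bootstrap procedures

A *bootstrap of degree at most $D$* is a random polynomial $f$ of degree at most $D$ in the edge variables, drawn independently of the data. Its law is otherwise arbitrary and may depend on $n,\rho,R$ and $\mathcal W$. The conditional law of $f(A)$ given $A$ is used to estimate the law of $T-E_wT$. Writing $P^*$ and $E^*$ for probability and expectation over $f$, we define the risk
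$$\mathcal R(f)=\sup_{w\in\mathcal W}E_w\sup_u\big|P^*\{f(A)\le u\}-P_w(T-E_wT\le u)\big| .$$

A *multiplier bootstrap* is the special case $f(A)=\sum_SW_SH(A_S)$, with any joint law for the real weights $W_S$. Its degree is at most $\binom r2$. Node subsampling with a deterministic rescaling has this form. So do the linear and quadratic bootstraps of LLS, which on our scale are
$$f_L=\sum_i(\xi_i-1)a_i,\qquad f_Q=f_L+\sum_{i<j}(\xi_i-1)(\xi_j-1)a_{ij},$$
where
$$a_i=T_i-\frac rnT,\qquad a_{ij}=T_{ij}-\frac{r(r-1)}{n(n-1)}T .$$
The $\xi_i$ are i.i.d. with mean one, variance one and finite fourth moment. The conditional variances of $f_L$ and $f_Q$ are $J$ and $J+J_2$, where $J=\sum_ia_i^2$ and $J_2=\sum_{i<j}a_{ij}^2$.

The bounded-degree class also contains the empirical graphon bootstrap, random insertion and deletion of edges, and linear combinations of such replicates over any fixed set of motifs. It excludes division by a data-dependent scale.

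Constants $c,C>0$ may change from line to line. They depend only on $R$, $D$, $\mathcal W$ and the law of $\xi_1$. All inequalities are asserted for sufficiently large $n$.

## 4 Main results

### 4.1 Optimality of the linear bootstrap

**Theorem 1.** *Suppose that Assumption 1 holds and $\Delta=O(1)$. Fix $D\ge\binom r2$.*

*(a) Every bootstrap $f$ of degree at most $D$ satisfies*
$$\mathcal R(f)\ge c\Big\{n^{-1/2}+\frac{\Delta}{\log^{8D}(2+1/\Delta)}\Big\}.$$

*(b) The linear bootstrap satisfies $\mathcal R(f_L)\le C(n^{-1/2}+\Delta)$.*

The second term in (a) is witnessed by a finite set of block models that depends on neither $n$ nor $f$. This gives pointwise inconsistency.

**Corollary 2.** *Suppose that Assumption 1 holds and $\Delta\asymp1$. For every sequence of bootstraps of bounded degree, there is a fixed block model in $\mathcal W$ under which the Kolmogorov error does not tend to zero in probability.*

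Thus no choice of weights allows the conditions $n\rho\to\infty$ for trees, or $n^{r-1}\rho^r\to\infty$ for cycles, to be weakened to constant lower bounds.

The failure is not caused by a lack of information. Let $\Pi$ be the number of ordered pairs of induced copies that share a vertex, including equal pairs. Put
$$\hat V=(1+b)\Pi-bT^2,\qquad b=\binom nr\Big/\binom{n-r}r-1 .$$
This is the usual unbiased variance estimator for a U-statistic (see Wang and Lindsay, 2014).

**Proposition 3.** *Suppose that Assumption 1 holds and $\Delta=o(n)$. Uniformly over $\mathcal W$, the expected Kolmogorov distance between $N(0,\max\{\hat V,0\})$ and the law of $T-E_wT$ is at most $C\{(1+\Delta)/n\}^{1/2}$.*

In the setting of Corollary 2, this error is $O(n^{-1/2})$.

### 4.2 Cycles and cliques in sparser graphs

The next result covers the range in which a typical vertex lies in few copies or none.

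**Theorem 4.** *Suppose that Assumption 1 holds, $R$ is a cycle or a clique, $d\le1$ and $nd\to\infty$. Put $\zeta=d+(nd)^{-1/2}$.*

*(a) Every multiplier bootstrap satisfies $\mathcal R(f)\ge c\,\zeta/\log^{4r(r-1)}(2+1/\zeta)$.*

*(b) The rescaled linear bootstrap satisfies $\mathcal R(f_L/\sqrt r)\le C\zeta$.*

For these motifs $d\ge1$ implies $\Delta\le1$. Theorems 1 and 4 therefore cover all sparsity levels at which the expected count, of order $nd$, diverges.

### 4.3 A barrier to higher-order correctness

LLS measure higher-order accuracy by the standardized error
$$\operatorname{err}_w(f)=\sup_u\Big|P^*\Big\{\frac{f(A)}{\sqrt J}\le u\Big\}-P_w\Big\{\frac{T-E_wT}{\sigma(w)}\le u\Big\}\Big| ,$$
which we set to one if $J=0$. A bootstrap is higher-order correct if this is $o_P(n^{-1/2})$. The upward bias of $J$ can cancel part of the bias of the bootstrap variance, so this criterion needs a separate lower bound.

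**Theorem 5.** *Suppose that Assumption 1 holds and $\Delta=O(1)$. Fix $D$.*

*(a) There is a finite set of block models in $\mathcal W$, independent of $n$, with the following property. For every bootstrap $f$ of degree at most $D$, some $w$ in this set satisfies*
$$P_w\Big\{\operatorname{err}_w(f)\ge\frac{c\Delta^2}{\log(2+1/\Delta)}-Cn^{-1/2}\Big\}\ge c .$$

*(b) With an empty maximum read as zero,*
$$\sup_{w\in\mathcal W}E_w\operatorname{err}_w(f_Q)\le C\Big(n^{-1/2}+\Delta^2+\max_{3\le k\le r}\Delta_k\Big).$$

**Remark 1.** Since $\Delta\ge1/(n\rho)$, part (a) shows that higher-order correctness throughout $\mathcal W$ requires $\rho\gtrsim n^{-3/4}(\log n)^{-1/2}$ in this regime, whatever the motif.

**Remark 2.** For trees, the bound in (b) is $C\{n^{-1/2}+(n\rho)^{-2}\}$. The quadratic bootstrap is thus optimal within one logarithm when $1/n\le\rho\le n^{-3/4}/\log n$. By comparison, the bound of LLS contains the term $\log n/(n^{2/3}\rho)$, which diverges in this range. Above $n^{-3/4}$, part (b) gives error $O(n^{-1/2})$. We do not prove $o_P(n^{-1/2})$ there.

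## 5 Conclusion

For the law of a centered count in the regimes above, more elaborate weights improve on the linear bootstrap by at most logarithmic factors. Doing better requires an operation outside the class, such as rescaling by $\hat V$. Our lower bounds do not cover studentized replicates or counts normalized by the estimated edge density. We also do not know whether the logarithmic factors are necessary.

# Supplementary Material

Sections S1 and S2 prove the upper bounds. Section S3 constructs the graphs with negative estimated variance. Section S4 passes from distributions to variances. Section S5 proves the lower bounds.

## S1 Moment bounds and normal approximation

We identify a graph $K$ with its edge set and write $[K]$ for its vertex set. The letter $F$ ranges over copies of $R$ in the complete graph, and $I_F$ indicates that $F$ is an induced subgraph of $A$. Thus $T=\sum_FI_F$. Put
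$$m=d(1+\Delta),\qquad v=ndm,\qquad\lambda=\{(1+\Delta)/n\}^{1/2}.$$
In all of our results $\lambda\to0$, so $m\le\sqrt v\le nd$. Also $d^2\le\rho\,nd^2\Delta$.

Let $K$ have a bounded number of vertices, possibly isolated. There are $O(n^{r-k})$ copies that meet $[K]$ in exactly $k$ vertices, and each has at most $e_k$ edges in $K$. Hence
$$\sum_{|[F]\cap[K]|=1}\rho^{|F\setminus K|}\le Cd,\qquad\sum_{|[F]\cap[K]|\ge2}\rho^{|F\setminus K|}\le Cd\Delta.\tag{S.1}$$
Call a tuple of vertex sets *connected* if its intersection graph is connected. Adding copies one at a time gives
$$\sum_{([F_1],\dots,[F_4])\text{ connected}}\rho^{|F_1\cup\dots\cup F_4|}\le Cndm^3=Cv^2\lambda^2.\tag{S.2}$$

Let $\Pi_2$ count the ordered pairs of induced copies that share at least two vertices, and let
$$\Xi=\sum_{F,F'}\big(|[F]\cap[F']|-1\big)_+I_FI_{F'} .$$
We have $\sum_iT_i^2=\Pi+\Xi=J+r^2T^2/n$. Therefore, on every graph,
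$$\hat V=J-\Xi+b\Pi-(b-r^2/n)T^2,\qquad 0\le b-r^2/n\le Cn^{-2}.\tag{S.3}$$

**Lemma S1.** *The following hold uniformly over $\mathcal W$, and also for $w\equiv1$.*

*(a) $E\Pi_2\asymp E\Xi\asymp nd^2\Delta$, $E\Pi=O(v)$, and $V=\sigma^2+E\Pi_2+O(d^2)$.*

*(b) $E\hat V=V$ and $EJ=V+E\Xi+O(v/n)$.*

*(c) Each of $J,J_2,\hat V$ has mean absolute deviation $O(v\lambda)$.*

*Proof.* The upper bounds in (a) follow from (S.1). For the lower bound, glue two copies along a densest set of $k$ vertices. There are order $n^{2r-k}$ such pairs, each present with probability of order $\rho^{2s-e_k}$. In the expansion of $V$, pairs of $r$-sets that share one vertex contribute $\sigma^2\{1+O(1/n)\}$. The other intersecting pairs contribute $E\Pi_2+O(d^2)$.

Disjoint $r$-sets are independent, so $(1+b)(T^2-\Pi)$ is unbiased for $(ET)^2$. This gives $E\hat V=V$, and (S.3) gives the rest of (b).

By (S.2), any sum of $I_FI_{F'}$ over intersecting pairs, with bounded coefficients, has variance $O(v^2\lambda^2)$. Each statistic in (c) is such a sum plus an $O(1/n)$ multiple of $T^2$. Finally,
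$$E|T^2-ET^2|\le 2ET\sqrt V+2V\le Cnd\sqrt v\le Cnv\lambda.\qquad\square$$

Directly from the definitions,
$$\sigma^2(w)=nd^2\big[\operatorname{var}\{h_w(X_1)\}/|\mathrm{Aut}(R)|^2+o(1)\big].\tag{S.4}$$
On $\mathcal W$ we therefore have $\sigma^2\asymp nd^2$ and $V\asymp EJ\asymp v$.

For a vector $\omega$ with independent coordinates, a *version* of $\omega$ is obtained by taking each coordinate from a specified member of a list of independent copies of $\omega$.

**Lemma S2.** *Let $Y=\sum_{1\le|S|\le r}y_S(\omega)$, where $y_S$ depends only on the coordinates in $S$. Suppose that $E\prod_{j=1}^4|y_{S_j}(\omega^j)|\le\beta(S_1,\dots,S_4)$ for all versions $\omega^1,\dots,\omega^4$. Let $\mathcal K$ be the sum of $\beta$ over connected quadruples. Then the Kolmogorov distance between $Y-EY$ and $N(0,\operatorname{var}Y)$ is at most $C\sqrt{\mathcal K}/\operatorname{var}Y$.*

*Proof.* Normalize so that $EY=0$ and $\operatorname{var}Y=1$. Take independent copies $\omega',\omega''$. Let $Y^i$ be $Y$ with $\omega_i$ replaced by $\omega_i'$, and put $\nabla_i=Y-Y^i$. Let $\tilde\nabla_i$ be $\nabla_i$ with $\omega_j$ replaced by $\omega_j''$ for all $j>i$.

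The variables $E(\tilde\nabla_i\mid\omega)$ are the martingale differences of $Y$. Exchanging $\omega_i$ and $\omega_i'$ reverses the signs of $\nabla_i$ and $\tilde\nabla_i$. Thus, for Lipschitz $\psi$,
$$EY\psi(Y)=\tfrac12\sum_iE\tilde\nabla_i\{\psi(Y)-\psi(Y^i)\}.$$
In particular $E\sum_i\tilde\nabla_i\nabla_i=2$. The same exchange gives $E|\tilde\nabla_i|\nabla_i=0$.

Let $\psi$ be the bounded solution of $\psi'(y)-y\psi(y)=1(y\le z)-\Phi(z)$. The function $y\psi(y)$ is increasing and bounded by one in absolute value (Chen, Goldstein and Shao, 2011, Lemma 2.3). Hence $\chi(y)=y\psi(y)+1(y>z)$ is increasing, $|\chi|\le2$, and
$$|\psi(Y)-\psi(Y^i)-\nabla_i\psi'(Y)|\le\nabla_i\{\chi(Y)-\chi(Y^i)\}.$$
Using the exchange once more,
$$|P(Y\le z)-\Phi(z)|\le E\Big|1-\tfrac12\sum_i\tilde\nabla_i\nabla_i\Big|+E\Big\{\chi(Y)\sum_i|\tilde\nabla_i|\nabla_i\Big\}.$$

It remains to bound the variances of the two sums by $C\mathcal K$. Apply the Efron–Stein inequality to the triples $(\omega_k,\omega_k',\omega_k'')$. Resampling the $k$th triple changes either sum by at most a sum of products $|y_{S_1}y_{S_2}|$, evaluated at versions. Only intersecting pairs with $k\in S_1\cup S_2$ occur, each a bounded number of times. After squaring and summing over $k$, only connected quadruples occur, again each a bounded number of times. $\square$

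**Lemma S3.** *Uniformly over $\mathcal W$, the law of $T-ET$ is within $C\lambda$ of $N(0,V)$ in Kolmogorov distance. The conditional laws of $f_L$ and $f_Q$ are within expected distance $C\lambda$ of $N(0,J)$ and $N(0,J+J_2)$, respectively.*

*Proof.* Write $A_{ij}=1\{U_{ij}\le\rho w(X_i,X_j)\}$ with independent uniform $U_{ij}$, and take $\omega_i=(X_i,(U_{ij})_{j<i})$. If four copies are present in four versions, each edge of their union requires a separate uniform variable to be at most $C_0\rho$. So $\mathcal K\le Cv^2\lambda^2$ by (S.2), which proves the first claim.

For the bootstraps, condition on $A$ and take $\beta=C\prod_j|a_{S_j}|$, with $|S_j|\le2$. Put $z_i=\sum_{S\ni i}|a_S|$ and $z_S=\sum_{i\in S}z_i$. Then $z_i\le r(T_i+rT/n)$.

A connected quadruple has a spanning star or path. Stars contribute at most $\sum_S|a_S|z_S^3$. Paths contribute at most $\sum_{S\cap S'\ne\emptyset}|a_Sa_{S'}|z_Sz_{S'}$, which obeys the same bound because $2z_Sz_{S'}\le z_S^2+z_{S'}^2$. Hence $\mathcal K\le C\sum_iz_i^4\le C\sum_iT_i^4$, and $E\mathcal K\le Cv^2\lambda^2$ by (S.2). Apply Lemma S2 on the event $J\ge EJ/2$. Its complement has probability $O(\lambda)$ by Lemma S1(c). $\square$

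## S2 Proofs of the upper bounds

We use Lemma S3 and the fact that the Kolmogorov distance between $N(0,x)$ and $N(0,y)$ is at most $C|x/y-1|$.

*Theorem 1(b) and Proposition 3.* Lemma S1 gives $E|J-V|\le Cv(\lambda+\Delta)$ and $E|\hat V-V|\le Cv\lambda$. Both results follow. $\square$

*Theorem 4(b).* We first check that $\Delta_k\le1$ for $k<r$. For a cycle, $\Delta_k=(n\rho)^{1-k}$ and $n\rho\to\infty$. For a clique, $nd\ge1$ gives $\rho\ge n^{-2/(r-1)}$, so $\Delta_k\le n^{(k-1)\{k/(r-1)-1\}}\le1$. Consequently $\Delta=1/d$, $v\asymp nd$ and $\lambda\asymp(nd)^{-1/2}$.

It also follows that $E(\Pi-T)=O(nd^2)$. Since $ET^2/n=O(nd^2)$ and $\Pi\le T^2$,
$$E|\hat V-T|+E|J-rT|\le Cvd.\tag{S.5}$$
Hence $E|J/r-V|\le Cv(d+\lambda)$. $\square$

*Theorem 5(b).* Put $\Delta'=\max_{k\ge3}\Delta_k$. The sum $\sum_{i<j}T_{ij}^2$ counts each pair of copies with $k$ common vertices $\binom k2$ times. Thus $EJ_2=E\Pi_2+O(nd^2\Delta'+d^2)$. Lemma S1 also gives $EJ=\sigma^2\{1+O(\Delta)\}$, and $EJ\asymp\sigma^2$. Therefore
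$$1+\frac{EJ_2}{EJ}=\frac V{\sigma^2}+O(\Delta^2+\Delta'+1/n).$$
On the event $J\ge EJ/2$, replacing $J_2/J$ by $EJ_2/EJ$ costs $O(\lambda)$ in expectation. The complementary event has probability $O(\lambda)$. $\square$

## S3 Graphs with negative estimated variance

By (S.3), $\hat V$ is negative when the local counts are nearly equal and there are still many overlapping copies. We produce such a graph by thinning an Erdős–Rényi graph slightly, with more deletions at vertices whose local counts are high.

**Lemma S4.** *Suppose that $\Delta=O(1)$. There are a constant $L$ and a random graph $A^\circ$ such that $P(K\subseteq A^\circ)\le(L\rho)^{|K|}$ for every edge set $K$, and*
$$E\hat V(A^\circ)\le-c\,nd^2\Delta .$$

*Proof.* Replacing $\rho$ by $L\rho$ divides $\Delta$ by at least $L$ and changes $nd^2\Delta$ by a bounded factor. It therefore suffices to prove the lemma with $L=1$ when $\Delta$ is below a small constant.

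Let $G\sim G(n,\rho)$, let $\mu=ET_i(G)\asymp d$, and put $Z_i=T_i(G)/\mu-1$. The indicator of a copy through $i$ is independent of any collection of copies that share no other vertex with it. So (S.1) gives
$$EZ_i^2\le C\Delta,\qquad EZ_i^4\le C\Delta^2 .$$
For the second bound, note that in a nonzero term each of the four copies shares a second vertex with another. Hence at least two of them meet the union of their predecessors in two or more vertices.

Let $M$ be a large constant and $h=M\sqrt\Delta$. The constants below do not depend on $M$, provided that $h$ is small. Define
$$u_i=h+\max\{-h,\min(h,Z_i)\}\in[0,2h].$$
Given $G$, delete each edge $ij$ independently with probability $q_{ij}=\frac r{2s}(u_i+u_j)$. Call the result $A^\circ$. Since $A^\circ\subseteq G$, the first assertion holds. We now fix $i$ and bound $\operatorname{var}T_i(A^\circ)$.

*Step 1: the deletion noise.* For a pair $e$, let $Y_e$ count the copies $F\subseteq G$ whose vertex sets contain $i$ and both ends of $e$. By (S.1), $\sum_eEY_e^2\le Cd^2\Delta$. Changing the deletion decision at $e$ changes $T_i(A^\circ)$ by at most $Y_e$. The Efron–Stein inequality gives
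$$E\operatorname{var}\{T_i(A^\circ)\mid G\}\le Chd^2\Delta .$$

*Step 2: linearizing the conditional mean.* A copy $F$ that is induced in $G$ remains so with probability $1-\sum_{e\in F}q_e+O(h^2)$. A copy that is contained in $G$ but not induced becomes induced with probability $O(h)$.

The number of copies through $i$ of the first kind has second moment $O(d^2)$. For the second kind the second moment is $O(\rho d^2)$, by (S.1), because an extra edge is needed. Put
$$\beta_{ij}=\frac r{2s}\sum_{F:\,i,j\in[F]}\deg_F(j)I_F(G),\qquad N_i=\sum_{j\ne i}\beta_{ij}u_j .$$
Then
$$E\{T_i(A^\circ)\mid G\}=T_i(G)-\beta_{ii}u_i-N_i+\mathrm{Rem},\qquad E\,\mathrm{Rem}^2\le Cd^2(h^4+h^2\rho).$$

*Step 3: the cancellation.* The average degree of $R$ is $2s/r$, so $E\beta_{ii}=\mu$. Also $\operatorname{var}\beta_{ii}\le Cd^2\Delta$. Write
$$T_i(G)-\beta_{ii}u_i=\mu(1-h)+\mu(Z_i+h-u_i)-(\beta_{ii}-\mu)u_i .$$
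Since $|Z_i+h-u_i|\le Z_i^2/h$, this has variance at most $Cd^2(\Delta^2/h^2+h^2\Delta)$.

*Step 4: the effect of other vertices.* Resample the pair $e$ in $G$, and let $G^+$ be the union of the old and new graphs. Then $P(K\subseteq G^+)\le2\rho^{|K|}$. Because $u_j$ is 1-Lipschitz in $Z_j$, the change in $N_i$ is at most
$$ChY_e(G^+)+\frac Cd\sum_{j\ne i}\ \sum_{[F_1]\supseteq\{i,j\}}\ \sum_{[F_2]\supseteq e\cup\{j\}}1(F_1\cup F_2\subseteq G^+).$$
Square, take expectations and sum over $e$. The first term contributes $O(h^2d^2\Delta)$.

The second term gives $Cd^{-2}$ times a sum over two triples $(j,F_1,F_2)$ and $(j',F_1',F_2')$. Apply (S.1) in the order $F_1,F_2,F_2',F_1'$. The first two copies cost $O(d)$ each. The third shares both ends of $e$ with $F_2$ and costs $O(d\Delta)$. The last contains the distinct vertices $i$ and $j'$, which are already placed, and also costs $O(d\Delta)$. By Efron–Stein, $\operatorname{var}N_i\le Cd^2(h^2\Delta+\Delta^2)$.

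*Conclusion.* All the $T_i(A^\circ)$ have the same mean. Therefore
$$EJ(A^\circ)\le\sum_i\operatorname{var}T_i(A^\circ)\le Cnd^2\Delta\,\big(M^{-2}+M\sqrt\Delta+M^4\Delta+M^2\rho\big).$$
For small $h$, any pair of induced copies in $G$ survives with probability at least $1/2$. So $E\Xi(A^\circ)\ge\frac12E\Pi_2(G)\ge c\,nd^2\Delta$. Finally, (S.1) gives $bE\Pi(A^\circ)\le Cd^2=o(nd^2\Delta)$. Choose $M$ large, then the bound on $\Delta$ small, and apply (S.3). $\square$

## S4 From distributions to variances

Fix $D\ge\binom r2$. Refine the partition of $w_0$ so that it has at least $4D$ cells, all of positive measure. Every graphon in this section is a block model on this partition. Polynomials in $A$ are written in multilinear form.

### S4.1 Identifying coefficients

For a graph $K$ without isolated vertices, let $t_K(A)$ be the fraction of injective placements of $K$ whose edges all lie in $A$. Then $E_wt_K(A)=\rho^{|K|}t(K,w)$, where $t(K,w)$ is the homomorphism density. A polynomial of degree at most $2D$ that is invariant under relabeling has the form $Z=\sum_{|K|\le2D}z_Kt_K(A)$. The sum is over isomorphism types and includes the empty graph.

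**Lemma S5.** *There is a finite set $\mathcal X$ of block models within distance $\eta/2$ of $w_0$, independent of $n$, such that every such $Z$ satisfies*
$$\max_K|z_K|\rho^{|K|}\le C\max_{w\in\mathcal X}|E_wZ| .$$

*Proof.* The densities $t(K,w)$ are polynomials in the block entries $w_{ab}$. Suppose that they satisfy a nontrivial linear relation on the open box of radius $\eta/2$. The relation then holds identically.

Choose $K$ with the most vertices among the graphs that occur, and label its vertices by distinct blocks. The monomial $\prod_{ab\in K}w_{ab}$ occurs in $t(K',w)$ only if some map from $[K']$ onto $[K]$ is bijective on edges. Then either $K'\cong K$ or $K'$ has more vertices. So this monomial cannot cancel, a contradiction.

The densities are therefore linearly independent on the box. Choose $\mathcal X$ so that the matrix $(t(K,w))_{K,\,w\in\mathcal X}$ is invertible. $\square$

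### S4.2 A moment inequality

For an edge set $B$, let $\partial_Bg$ be the mixed partial derivative of $g$ in the variables of $B$. Set $\partial_\emptyset g=g$.

**Lemma S6.** *Let $w\in\mathcal W$ be a block model on the fixed partition, and let $g$ have degree at most $D$. For $q\ge4$, with norms taken under $P_w$,*
$$\|g\|_q\le Cq^{2D}\max_B\|\partial_Bg\|_2.\tag{S.6}$$
*Moreover, there is a constant $\kappa_0\in(0,1)$ with the following property. If $P_w(|\partial_Bg|>\tau)<\kappa_0$ for every $B$, then $\max_B\|\partial_Bg\|_2\le2\tau$.*

*Proof.* First condition on $X$. Let $p_e$ be the edge probabilities, $Y_e=A_e-p_e$, $\nu_e=p_e(1-p_e)$ and $\nu_B=\prod_{e\in B}\nu_e$. Put $\theta=1/(2q)$. For $x,y$ in a Hilbert space, Taylor's formula gives
$$\begin{aligned}E\|x+\theta Y_ey\|^q&\le\|x\|^q+\tfrac18\nu_e\|y\|^2(\|x\|+\theta\|y\|)^{q-2}\\&\le(\|x\|^2+\nu_e\|y\|^2)^{q/2}+\nu_e\|y\|^q .\end{aligned}$$
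The second line uses $(1+\theta)^{q-2}\le2$.

Let $\mathsf N_\theta$ replace every $Y_e$ by $\theta Y_e$. We claim that every multilinear $g_1$ satisfies
$$E(|\mathsf N_\theta g_1|^q\mid X)\le\sum_B\nu_BE\{(\partial_Bg_1)^2\mid X\}^{q/2}.$$
This follows by induction on the number of variables. Write $g_1=x+Y_ey$ and apply the induction hypothesis to $x+\theta Y_ey$ with $Y_e$ fixed. Then apply the Hilbert space inequality to each pair $(\partial_Bx,\partial_By)$.

Take $g_1=\mathsf N_{1/\theta}g$ and put $\phi_B=E\{(\partial_Bg)^2\mid X\}$. The monomials in the $Y_e$ are orthogonal, so
$$E(|g|^q\mid X)\le(2q)^{Dq}\sum_B\nu_B\phi_B^{q/2},\qquad\sum_B\nu_B\phi_B\le2^DE(g^2\mid X).$$

We now average over $X$. A sum $\phi$ of functions, each depending on at most $k$ coordinates of an i.i.d. sequence on a finite set with smallest atom $p_0$, satisfies $\|\phi\|_p\le(p/p_0)^{k/2}\|\phi\|_2$ for $p\ge2$ (O'Donnell, 2014, Theorem 10.21). By Hölder's inequality it also satisfies $\|\phi\|_2\le C\|\phi\|_1$. Each $\phi_B$ has this form in the block labels, with $k=4D$. Hence $\|\phi_B\|_{q/2}\le Cq^{2D}\|\partial_Bg\|_2^2$.

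Let $M=\max_B\|\partial_Bg\|_2$. Since $\nu_B\asymp\rho^{|B|}$,
$$E|g|^q\le(Cq^{2D})^qM^{q-2}\sum_B\rho^{|B|}\|\partial_Bg\|_2^2\le(Cq^{2D}M)^q .$$
This is (S.6).

For the last claim, suppose that $M>0$ and let $B_0$ attain the maximum. Applying (S.6) to $\partial_{B_0}g$ gives $\|\partial_{B_0}g\|_4\le C\|\partial_{B_0}g\|_2$. The Paley–Zygmund inequality then gives $P_w(|\partial_{B_0}g|>M/2)\ge\kappa_0$ for a constant $\kappa_0$. So $M\le2\tau$. $\square$

### S4.3 Pruning a polynomial

In a sparse graph, a polynomial can be small with high probability and still have enormous moments. The next lemma removes the monomials responsible.

Put $L_1=(D+1)C_0$, and fix $\gamma>0$ with $(D+1)\gamma\le\min\{1/4,\eta/(2L_1)\}$. Define the finite set
$$\mathcal X^+=\{w+jL_1\gamma:\ w\in\mathcal X,\ 0\le j\le D+1\}\subseteq\mathcal W .$$

**Lemma S7.** *Let $f$ be a fixed polynomial of degree at most $D$, let $\tau>0$, and put $\pi=\sum_{w\in\mathcal X^+}P_w(|f|>\tau)$. One can delete monomials from $f$ to obtain a polynomial $g$ such that, for all $w\in\mathcal X$ and $q\ge4$,*
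$$P_w(g\ne f)\le C\pi,\qquad\|g\|_q\le Cq^{2D}\tau .$$

*Proof.* Put $\tau'=2^{2D+1}\tau$ and $\kappa=\kappa_0/2^{D+2}$. Call an edge set $B$ with $|B|\le D$ *heavy* if $P_w(|\partial_Bf|>\tau')>\kappa$ for some $w\in\mathcal X$.

*Step 1: heavy sets are rare.* We show that $\Gamma\sim G(n,L_1\rho)$ satisfies
$$P(\Gamma\text{ contains a heavy set})\le C\pi.\tag{S.7}$$

For $w\in\mathcal X$, draw $(X,A)$ from $P_w$, independently of $\Gamma$. Color the edges of $\Gamma$ independently. An edge $e$ receives each of the colors $1,\dots,D+1$ with probability $\gamma/(1-p_e)$, and is otherwise uncolored. For a set $I$ of colors, let $A^I$ be the union of $A$ and the edges with colors in $I$. Unconditionally, $A^I$ has the law of the model with graphon $w+|I|L_1\gamma$.

Fix $\Gamma$, and suppose that it contains a heavy set $B$, witnessed by $w$. For $B'\subseteq B$, put $A^{I,B'}=(A^I\setminus B)\cup B'$. Then
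$$\partial_Bf(A)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}f(A^{\emptyset,B'}),\qquad\sum_I(-1)^{|I|}f(A^{I,B'})=0 .$$
The second identity holds because $f(A^{I,B'})$ has degree at most $D$ in the $D+1$ indicators of $I$. Thus $|\partial_Bf(A)|>\tau'$ forces $|f(A^{I,B'})|>\tau$ for some $B'$ and some $I\ne\emptyset$.

Given $X$ and $\Gamma$, the edges of $A^I$ are independent. For $I\ne\emptyset$, each edge of $B$ is present with probability $p_e+|I|\gamma\in[\gamma,1-\gamma]$. So $A^{I,B'}$ is distributed as $A^I$ conditioned on an event of probability at least $\gamma^D$. It follows that
$$\kappa<2^D\gamma^{-D}\sum_{I\ne\emptyset}P\{|f(A^I)|>\tau\mid\Gamma\}.$$
Summing over $w\in\mathcal X$ and averaging over $\Gamma$ proves (S.7).

*Step 2: bad sets.* Let $\Gamma_0,\dots,\Gamma_D$ be independent copies of $G(n,C_0\rho)$. This law stochastically dominates every $P_w$.

We define bad sets of size at most $D$ by downward induction on the size. A set $B$ is *bad* if it is heavy, or if with probability greater than $\kappa$ the graph $B\cup\Gamma_0$ contains a bad set $B'\supsetneq B$.

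Induction on $j$ shows the following. If $B$ is bad and $|B|\ge D-j$, then $B\cup\Gamma_1\cup\dots\cup\Gamma_j$ contains a heavy set with probability at least $\kappa^j$. The union of all the $\Gamma_j$ is dominated by $\Gamma$. Hence (S.7) gives
$$P(\Gamma_0\text{ contains a bad set})\le C\kappa^{-D}\pi .$$
Obtain $g$ by deleting every monomial whose edge set contains a bad set. Then $g(A)=f(A)$ unless $A$ contains a bad set, so $P_w(g\ne f)\le C\pi$.

*Step 3: the derivatives of $g$.* If $B$ contains a bad set or $|B|>D$, then $\partial_Bg=0$. Suppose that neither is the case.

If $\partial_Bg(A)\ne\partial_Bf(A)$, then $A\cup B$ contains a bad set $B'$. The set $B_0=B'\cap B$ is not bad, and $B_0\subsetneq B'\subseteq B_0\cup A$. For each of the at most $2^D$ choices of $B_0$, this event has probability at most $\kappa$. Since $B$ is not heavy,
$$P_w(|\partial_Bg|>\tau')\le(2^D+1)\kappa<\kappa_0 .$$
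Lemma S6 completes the proof. $\square$

### S4.4 The reduction

**Proposition S8.** *Let $f$ be a bootstrap of degree at most $D$. Suppose that its expected Kolmogorov error is at most $\varepsilon\in(0,1]$ at every $w\in\mathcal X^+$. Put $\ell=4+\log(1/\varepsilon)$ and $\bar\varepsilon=\varepsilon\ell^{8D}$. Then there is a polynomial $Q$, invariant under relabeling and nonnegative on every graph, such that*
$$E_w|Q-V(w)|\le C\bar\varepsilon v\qquad(w\in\mathcal X),\tag{S.8}$$
$$Q-\hat V=\sum_{|K|\le2D}z_Kt_K(A),\qquad|z_K|\rho^{|K|}\le C\bar\varepsilon v.\tag{S.9}$$
*Up to relabeling, every monomial of $Q$ is a product of two monomials that can occur in $f$.*

*Proof.* For $B\ne\emptyset$, $|\partial_BT|$ is at most the number of copies $F$ with $[B]\subseteq[F]$ and $F\setminus B\subseteq A$. By (S.1), $\|\partial_BT\|_2\le Cm\le C\sqrt v$. So (S.6) gives $\|T-ET\|_\ell\le C\ell^{2D}\sqrt v$.

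Let $\tau$ be a large constant multiple of $\ell^{2D}\sqrt v$. Markov's inequality gives, on $\mathcal X^+$,
$$P_w(|T-ET|>\tau)\le\varepsilon,\qquad0\le V-E_w\{(T-ET)^2\wedge\tau^2\}\le\tau^2\varepsilon .$$
The accuracy of the bootstrap therefore implies
$$E_wP^*(|f|>\tau)\le3\varepsilon,\qquad E_w\big|E^*(f^2\wedge\tau^2)-V\big|\le3\tau^2\varepsilon .$$

Apply Lemma S7 to each realization of $f$. The construction involves finitely many comparisons and is measurable. We have $E^*\pi\le C\varepsilon$. For $w\in\mathcal X$, it follows that $g^2=f^2\wedge\tau^2$ outside an event of probability $C\varepsilon$ in the joint space of $(f,A)$. Hölder's inequality gives
$$E_wE^*|g^2-f^2\wedge\tau^2|\le C\ell^{4D}\tau^2\varepsilon^{1-2/\ell}\le C\bar\varepsilon v,$$
because $\varepsilon^{-2/\ell}\le e^2$.

Every graph has positive probability under $P_w$, so $E^*g(A)^2$ is finite on every graph. It is a nonnegative polynomial of degree at most $2D$. Let $Q$ be its average over relabelings. Exchangeability and the triangle inequality give (S.8). Since $E_w\hat V=V(w)$, Lemma S5 gives (S.9). $\square$

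## S5 Proofs of the lower bounds

We use the following elementary fact. If $x=O(1)$ and $\bar\varepsilon\ge cx$, then
$$\varepsilon\ge cx/\log^{8D}(2+1/x).\tag{S.10}$$
Indeed, $\bar\varepsilon\le C\sqrt\varepsilon$ gives $\varepsilon\ge cx^2$, and hence $\ell\le C\log(2+1/x)$.

### S5.1 Proof of Theorem 1(a) and Corollary 2

Let $\varepsilon\in(0,1]$ bound the expected error on $\mathcal X^+$. Take $Q$ from Proposition S8 and $A^\circ$ from Lemma S4. Since $0\le Et_K(A^\circ)\le(L\rho)^{|K|}$, (S.9) gives
$$0\le EQ(A^\circ)\le E\hat V(A^\circ)+C\bar\varepsilon v\le-c\,nd^2\Delta+C\bar\varepsilon v .$$
Here $v\asymp nd^2$, so $\bar\varepsilon\ge c\Delta$. By (S.10), this gives the second term of the lower bound. Corollary 2 follows because $\mathcal X^+$ is finite and independent of $n$, and the Kolmogorov error is bounded.

For the term $n^{-1/2}$, mark a fraction $t$ of every block of $w_0$. Let $a_t(x)=1+\delta$ at marked points and $a_t(x)=1$ elsewhere. For a small constant $\delta>0$, all the graphons $w^t(x,y)=a_t(x)a_t(y)w_0(x,y)$ lie in $\mathcal W$.

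We have $w^1=(1+\delta)^2w^0$. Passing from $w^0$ to $w^1$ multiplies both $\sigma^2$ and $E\Pi_2$ by at least $1+\delta$, by (S.4) and by direct comparison of the terms of $E\Pi_2$. Lemmas S1 and S3 show that the two laws of $T-ET$ are at Kolmogorov distance at least $c$.

Let $k=\lceil4\sqrt n\rceil$ and $t_j=\sin^2\{j\pi/(2k)\}$ for $0\le j\le k$. For some $j$, the laws of $T-ET$ at $t_j$ and $t_{j+1}$ are at distance at least $c/k$. The graph depends on $t$ only through $n$ independent Bernoulli$(t)$ marks. The Hellinger affinity of the two laws of the marks is $\cos^n\{\pi/(2k)\}$. So the total variation distance between the two graph laws is at most $\pi\sqrt n/(2k)<1/2$. The expected errors of any estimator at these two graphons therefore sum to at least $c/(2k)$. $\square$

### S5.2 Proof of Theorem 4(a)

Take $D=\binom r2$ and apply Proposition S8. Each monomial of a multiplier bootstrap has exactly $r$ vertices and contains a copy of $R$. So each $K$ that occurs in (S.9) is a union of two such graphs.

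Let $A^\bullet$ consist of $\lfloor n/r\rfloor$ disjoint copies of $R$, together with isolated vertices. Among the graphs $K$ that occur, only $R$ and the disjoint union $2R$ embed in $A^\bullet$. Their densities satisfy
$$t_R(A^\bullet)\le C\rho^s/d,\qquad t_{2R}(A^\bullet)\le C\rho^{2s}/d^2 .$$
On this graph $\Pi=T=\lfloor n/r\rfloor$, so $\hat V(A^\bullet)=n/r-n+O(1)\le-n/3$. Since $v\asymp nd$ and $d\le1$,
$$0\le Q(A^\bullet)\le-n/3+C\bar\varepsilon n/d .$$
Thus $\bar\varepsilon\ge cd$.

Next, (S.9) gives $E_w|Q-\hat V|\le C\bar\varepsilon v$ for $w\in\mathcal X$. Combining this with (S.5) and (S.8),
$$E_w|T-V(w)|\le C(\bar\varepsilon+d)v\le C\bar\varepsilon v .$$
By Lemma S3, the mean distance of $T$ from any constant is at least $c\sqrt v$. Hence $\bar\varepsilon\ge c(nd)^{-1/2}$. We conclude that $\bar\varepsilon\ge c\zeta$, and (S.10) finishes the proof. $\square$

### S5.3 Proof of Theorem 5(a)

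The idea is that the standardized criterion asks for bootstrap variance $V\cdot EJ/\sigma^2$. As a function of the graphon, this has a pole at the Erdős–Rényi model, so a polynomial of bounded degree cannot track it closely.

Put $k=2D+2r(r-1)$ and $w_x=(1-x\delta)w_0+x\delta$. Choose the constant $\delta\in(0,1/k]$ so that $w_0,\dots,w_k\in\mathcal W$. These are the block models in the statement. Suppose that $\varepsilon\ge0$ satisfies
$$P_{w_j}\{\operatorname{err}_{w_j}(f)>\varepsilon\}\le2^{-k-2}\qquad(0\le j\le k).$$
It suffices to prove that $\varepsilon+Cn^{-1/2}\ge c\Delta^2/\log(2+1/\Delta)$.

Draw $A\sim P_{w_0}$ and an independent $A'\sim G(n,\rho)$. Color the vertex pairs independently, using each of $k$ colors with probability $\delta$ and otherwise leaving the pair uncolored. For a set $I$ of colors, let $A^I$ agree with $A'$ on pairs with colors in $I$, and with $A$ elsewhere. Then $A^I\sim P_{w_{|I|}}$.

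By Lemma S1(c) and a union bound, there is a realization in which all $2^k$ graphs have standardized error at most $\varepsilon$ and satisfy
$$|J(A^I)-E_{w_{|I|}}J|\le Cvn^{-1/2}.$$
Fix this realization. By Lemma S3, the bootstrap law of $f(A^I)$ is within $\varepsilon_1=\varepsilon+Cn^{-1/2}$ of $N(0,y_{|I|})$, where
$$y_j=V(w_j)\,E_{w_j}J/\sigma^2(w_j)\asymp v .$$

We may assume that $\varepsilon_1\le1$. Let $\tau^2=Cv\log(2+1/\varepsilon_1)$ with $C$ large. Let $\Omega$ be the event, in the randomness of $f$, that $|f(A^I)|\le\tau$ for every $I$. Then $P^*(\Omega^c)\le C\varepsilon_1$. Comparing truncated second moments gives
$$E^*\{f(A^I)^21_\Omega\}=y_{|I|}+O(\tau^2\varepsilon_1).$$
The left side has degree at most $2D$ in the indicators of $I$. Its average over $|I|=j$ therefore equals $p(j)$ for a univariate polynomial $p$ of degree at most $2D$.

The functions $\sigma^2(w_x)$, $V(w_x)$ and $E_{w_x}J$ are polynomials in $x$ of degree at most $r(r-1)$. Hence
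$$\Psi(x)=V(w_x)\,E_{w_x}J-\sigma^2(w_x)\,p(x)$$
has degree at most $k$, and $|\Psi(j)|\le Cv\tau^2\varepsilon_1$ for $j=0,\dots,k$. Lagrange interpolation gives the same bound, with a larger constant, at $x=1/\delta$.

At that point $w_x\equiv1$, so $\sigma^2=0$. Lemma S1 gives $V\asymp EJ\asymp nd^2\Delta\asymp v\Delta$ there. Therefore
$$\Delta^2\le C\varepsilon_1\log(2+1/\varepsilon_1).$$
The argument used for (S.10) now gives the required bound. $\square$
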